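\documentclass[a4paper,12pt]{article}
\usepackage[left=2.5cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\PP}{\mathbf P}
\newcommand{\EE}{\mathbf E}
\newcommand{\RR}{\mathbb R}
\newcommand{\BB}{\mathbf B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator*{\mean}{mean}

\begin{document}

\title{Sequential Pearson chi-squared test with six or more outcomes and the exact rate of its Bessel approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The significance level of the $r$-fold Pearson test on nested samples of sizes $n_1<\dots<n_r$ is usually replaced by a tail probability of the Bessel process. For $N\ge6$ outcomes with fixed positive probabilities we prove that the error is at most $C/\sqrt{mn_1}$, where $m$ is the smallest number of trials in one stage. The constant does not depend on $r$, on the sample sizes or on the critical levels. The supremum of the error over critical levels is at least $c/\sqrt{mn_r}$, so the order is exact whenever $n_r/n_1$ is bounded. A weaker upper bound is obtained for $N=4,5$.
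\end{abstract}

\section{Introduction}

This paper deals with the accuracy of the limit formulas for the sequential $\chi^2$ test of Zakharov, Sarmanov and Sevast'yanov \cite{ZSS}. Let independent trials have $N$ outcomes, to which the hypothesis $H$ assigns positive probabilities $p_1,\dots,p_N$. All probabilities below are computed under $H$. If the $j$-th outcome occurs $\mu_j(n)$ times in the first $n$ trials, the Pearson statistic equals
$$
X(n):=\sum_{j=1}^N\frac{(\mu_j(n)-np_j)^2}{np_j}.
$$
The $r$-fold test is specified by sample sizes $n_1<\dots<n_r$ and real critical levels $x_1^*,\dots,x_r^*$. It rejects $H$ when all these levels are exceeded, so its true significance level is
$$
\hat\alpha:=\PP\bigl(X(n_k)>x_k^*,\ k=1,\dots,r\bigr).
$$
Put $d:=N-1$, let $Bes_d(t)$ be the norm of the $d$-dimensional Brownian motion, and let $\tilde X(n):=Bes_d(n)^2/n$. If $r$ is fixed and the sample sizes grow proportionally, then $\hat\alpha$ converges to
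$$
\alpha:=\PP\bigl(\tilde X(n_k)>x_k^*,\ k=1,\dots,r\bigr).
$$
In \cite{ZSS} this limit was written as an integral of a product of Infeld functions (modified Bessel functions $I_\nu$). The connection with the Bessel process is due to Zubkov and Savelov \cite{ZS}. Savelov \cite{Sav} found the asymptotics of $\alpha$ for $r=2$ and high critical levels. To apply any of these formulas to actual samples one has to know how large $\hat\alpha-\alpha$ can be.

For $r=1$ this is a classical question, tied to the counting of lattice points in ellipsoids. The error is $O(n_1^{-1+1/N})$ by results of Esseen \cite{Ess} and Yarnold \cite{Yar}. G\"otze and Ulyanov \cite{GU}, using \cite{Got}, improved this to $O(n_1^{-1})$ for $N\ge6$; see \cite{GPR} for smooth test functions. At the other extreme, when the statistic is inspected after every trial, one has a boundary problem for a random walk. For a one-dimensional walk and Lipschitz boundaries Nagaev \cite{Nag} proved that the error of the Brownian approximation is $O(n^{-1/2})$; see \cite{DTW} for recent refinements for a constant boundary. Strong approximation \cite{Zai} applies in any dimension, but its accuracy is $n^{-1/2}\ln n$. We have not found in the literature the order of the error for any $r\ge2$, or an estimate better than $n_1^{-1/2}$ that is uniform in $r$.

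It turns out that the error is governed by the length of the shortest stage,
$$
m:=\min(n_1,\ n_2-n_1,\ \dots,\ n_r-n_{r-1}),
$$
and that the number of stages does not enter.

\begin{theorem}\label{th1}
Let $N\ge4$. Put $\theta:=\frac12$ if $N\ge6$ and $\theta:=\frac12-\frac1N$ if $N=4,5$. There is a constant $C$, depending only on $p_1,\dots,p_N$, such that for all $r\ge1$, all $n_1<\dots<n_r$ and all finite or infinite intervals $\mathcal J_1,\dots,\mathcal J_r$
$$
\Bigl|\PP\bigl(X(n_k)\in\mathcal J_k,\ k\le r\bigr)-\PP\bigl(\tilde X(n_k)\in\mathcal J_k,\ k\le r\bigr)\Bigr|\le\frac{C}{m^{\theta}\sqrt{n_1}}.
$$
In particular, $|\hat\alpha-\alpha|\le C/\sqrt{mn_1}$ for $N\ge6$.
\end{theorem}

No regularity of the critical levels is assumed, and $n_r/n_1$ may be arbitrarily large. The theorem also covers the test that rejects $H$ as soon as one level is exceeded. For $r=1$ it gives the estimates of \cite{Yar} and \cite{GU}.

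\begin{theorem}\label{th2}
Let $N\ge3$. There is a constant $c>0$, depending only on $p_1,\dots,p_N$, such that for all $r\ge1$ and all $n_1<\dots<n_r$
$$
\varepsilon(n_1,\dots,n_r):=\sup_{x_1^*,\dots,x_r^*\in\RR}|\hat\alpha-\alpha|\ge\frac{c}{\sqrt{mn_r}}.
$$
\end{theorem}

\begin{corollary}\label{cor1}
Let $N\ge6$ and $n_r\le Ln_1$. Then $\varepsilon(n_1,\dots,n_r)\asymp(mn_1)^{-1/2}$, with constants depending only on $L$ and $p_1,\dots,p_N$. In particular, for $r\ge2$ equally spaced sample sizes from $n_1=n$ to $n_r=2n$ we have $\varepsilon\asymp\sqrt r/n$.
\end{corollary}

Thus, as $r$ grows from $2$ to $n+1$, the error passes from the order $n^{-1}$ of G\"otze and Ulyanov to the order $n^{-1/2}$ of Nagaev.

\begin{remark}
Let $N\ge6$, $r=2$, and let $n_1/n_2$ be fixed. By Theorem \ref{th1} the asymptotic formulas of \cite{Sav} describe the true level $\hat\alpha$ as long as $n_1\alpha\to\infty$.
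\end{remark}

\begin{remark}
Theorem \ref{th1} fails for $N=2,3$. Take $p_j=1/N$, $n_k=kNl$ and $x_k^*=0$. The centred frequencies at these times form a recurrent random walk, so for every $l$ we have $\hat\alpha\to0$ as $r\to\infty$, whereas $\alpha=1$. For $N=4,5$ we do not claim that $\theta$ is optimal; it comes from Landau's estimate in the lattice point problem.
\end{remark}

We need one property of the Bessel process. It follows from the well-known monotonicity of the ratio $I_\nu(x)/(e^x/\sqrt{2\pi x})$, which is the ratio estimated in \cite{Sav}.

\begin{proposition}\label{pr1}
Let $d\ge3$, $0=s_0<s_1<\dots<s_l$, and let $\BB$ be the vector of values of the $d$-dimensional Bessel process at these times. Let $\EE_\rho$ correspond to the initial value $\rho>0$. Then for $b\ge0$ and every Borel function $\Psi\ge0$
$$
\EE_\rho\Psi(\BB)\le\Bigl(1+\frac b\rho\Bigr)^{\frac{d-1}2}\,\EE_{\rho+b}\bigl[\Psi(\BB-b);\ \min\BB>b\bigr],
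$$
where $b$ is subtracted from all coordinates.
\end{proposition}

The proof of Theorem \ref{th1} uses Lindeberg's replacement method and bounds the error in terms of itself, as in \cite{Bol}; stopped sums are used for a similar purpose in \cite{Mart}. The splitting of the first-order error into an odd Edgeworth term and a lattice term goes back to \cite{Ess,Yar}. The difficulty is that these terms cancel only after averaging over directions, while the multinomial walk that has passed the earlier stages has no symmetry. We collect them in a correction term which is propagated by the Brownian motion, so that the averaging becomes exact. To control this term uniformly in $r$ we estimate the time spent at each distance from the critical levels.

\section{Proof of Proposition \ref{pr1}}

Put $\nu:=d/2-1\ge\frac12$. The substitution $t=1-w/x$ in Poisson's integral
$$
I_\nu(x)=\frac{(x/2)^\nu}{\sqrt\pi\,\Gamma(\nu+\frac12)}\int_{-1}^1(1-t^2)^{\nu-\frac12}e^{xt}dt
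$$
gives
$$
\mathcal I(x):=\sqrt{2\pi x}\,e^{-x}I_\nu(x)=\frac1{\Gamma(\nu+\frac12)}\int_0^{2x}w^{\nu-\frac12}\Bigl(1-\frac w{2x}\Bigr)^{\nu-\frac12}e^{-w}dw .
$$
Hence $\mathcal I$ increases. Given the initial value $\rho_0$, the other coordinates of $\BB$ have the density
$$
\Bigl(\frac{\rho_l}{\rho_0}\Bigr)^{\frac{d-1}2}\prod_{i=1}^l\frac{e^{-(\rho_i-\rho_{i-1})^2/(2(s_i-s_{i-1}))}}{\sqrt{2\pi(s_i-s_{i-1})}}\ \mathcal I\Bigl(\frac{\rho_{i-1}\rho_i}{s_i-s_{i-1}}\Bigr).
$$
When $b$ is added to all of $\rho_0,\dots,\rho_l$, the only factor that decreases is $\rho_0^{-(d-1)/2}$. Integration against $\Psi$ proves Proposition \ref{pr1}.

\section{Proof of Theorem \ref{th1}: time spent near the critical levels}

From now on $C,c>0$ depend only on $p_1,\dots,p_N$ and on parameters shown as subscripts. In Sections 3--5 we have $d\ge3$.

Associate with the $i$-th trial the vector $\xi_i$ with coordinates $(\mu_j(i)-\mu_j(i-1)-p_j)/\sqrt{p_j}$. These vectors lie in a hyperplane, which we identify with $\RR^d$. They are bounded and have mean zero and unit covariance matrix. The differences of their values generate a lattice $\Lambda$ of full rank. For $\Sigma_n:=\xi_1+\dots+\xi_n$ we have $nX(n)=|\Sigma_n|^2$.

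Let $m$ be any positive integer not exceeding the length of the shortest stage. Choose integers $0=l_0<l_1<\dots<l_T=n_r$, including all the $n_k$, with $m\le l_j-l_{j-1}<2m$. Put
$$
\eta:=m^{-1/2},\quad R:=\sqrt{n_1/m},\quad t_j:=l_j/m,\quad\Delta_j:=t_j-t_{j-1}\in[1,2),\quad S_j:=\eta\Sigma_{l_j}.
$$
The vector $S_j$ lies in a translate $\Lambda_j$ of $\eta\Lambda$. We compare $S_j$ with $W_j:=W(t_j)$, where $W$ is the Brownian motion in $\RR^d$.

By a passage to the limit it suffices to consider bounded open intervals $\mathcal J_k$. The event in Theorem \ref{th1} then has the form $\{\varphi_j(S_j)<0\text{ for all }j\}$, where
$$
\varphi_j(x):=\max(a_j-|x|,\ |x|-b_j)
$$
if $l_j$ is one of the $n_k$, and $\varphi_j:=-\infty$ otherwise. In particular, $\varphi_j=-\infty$ for $t_j<R^2$. We allow arbitrary real $a_j,b_j$. Therefore all estimates apply, with the same constants, to the functions $\varphi_j-s$, $s\in\RR$.

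Let $\PP_{t,x}$ correspond to $W(t)=x$. Under this measure put $M:=\max_{t_k\ge t}\varphi_k(W_k)$, and let $\tau$ be the first $k$ with $t_k\ge t$ and $\varphi_k(W_k)\ge0$. The letter $\tau$ is used in the same way for the chain $S_j$. As usual, $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. With $\psi(a):=(1+\max(a,0))^{-2}$ define
\begin{gather*}
u(t,x):=\PP_{t,x}(M<0),\qquad U_y(t,x):=\EE_{t,x}\psi(M/y),\\
\delta(t,x):=\min_{t_k\ge t}\max\bigl(\sqrt{t_k-t},\ -\varphi_k(x)\bigr).
\end{gather*}
These functions are radial in $x$. The weight $U_y$ is a softened version of $u$, and $\delta$ is the parabolic distance to the forbidden region. We write $B(x,Y)$ for the ball with centre $x$ and radius $Y$, and $\gamma_t$ for the density of the normal law with covariance $tI$.

\begin{lemma}\label{l1}
{\rm(a)} $U_y(t,z)\le(1+|z-x|/y)^2U_y(t,x)$, and $u\le U_y\le U_Y\le(Y/y)^2U_y$ for $y\le Y$.

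{\rm(b)} Let $t\le t'\le t+Ky^2$. Then $U_y(t,x)\le C_KU_y(t',x)$. If $\varphi_k(x)\le Ky$ whenever $t\le t_k<t'$, then also $U_y(t',x)\le C_KU_y(t,x)$.

{\rm(c)} If $\delta(t,x)\le y$, then $U_y(t,x)\le C\,\EE_{t,x}\psi(|M|/y)$.
\end{lemma}

\begin{proof}
Part (a) follows from the form of $\psi$, since $\psi(a+b)\le(1+|b|)^2\psi(a)$ and the $\varphi_k$ are 1-Lipschitz. Freeze the path at $x$ until time $t'$, that is, put
\begin{equation}\label{Mstar}
M^*:=\max\Bigl(\max_{t\le t_k<t'}\varphi_k(x),\ \max_{t_k\ge t'}\varphi_k(x+W_k-W(t'))\Bigr).
\end{equation}
Then $|M-M^*|\le\max_{[t,t']}|W-x|$, and the right side is independent of $M^*$. Hence replacing $M$ by $M^*$ changes $\EE\psi(M/y)$ and $\EE\psi(|M|/y)$ by at most a factor $C_K$. This gives (b). For (c) take $t'=t+2y^2$. Then $M^*\ge-y$, so that $\psi(M^*/y)\le4\psi(|M^*|/y)$.
\end{proof}

\begin{lemma}\label{l2}
Fix $K\ge1$ and put
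$$
V_y(t,x):=\EE_{t,x}\psi(|M|/y)+\EE_{t,x}\bigl[\psi(M/y);\ \min_{t_k\ge t}|W_k|\le Ky\bigr].
$$
Then
\begin{gather}
\mean_{B(x,Y)}V_y(t,\cdot)\le C_K\frac yY\,U_Y(t,x),\qquad 0<y\le Y,\label{Vmean}\\
\EE_{0,0}\psi(|M|/y)\le Cy/R,\qquad y>0,\label{anti}\\
y^{-2}\sum_{t_k\ge t}\EE_{t,x}\bigl[U_y(t_k,W_k);\ |W_k|\le Ky,\ \tau>k\bigr]\le C_KV_y(t,x),\qquad y\ge1.\label{origin}
\end{gather}
\end{lemma}

\begin{proof}
Let $M'$ be either $M$ or $-\min_k|W_k|$, regarded as a function of the vector $\BB$ of radii. As a function of $b$, $M'(\BB-b)$ has the form $\max(c_1+b,c_2-b)$ with $c_1,c_2\ge-\infty$. So $\int\chi(M'(\BB-b))\,db\le2\int\chi$ for every $\chi\ge0$ with $\chi(-\infty)=0$.

If $z$ is uniform on $B(x,Y)$, the density of $|z|$ at $\rho$ is at most $CY^{-1}\min(1,\rho/Y)^{d-1}$. This absorbs the factor $(1+b/\rho)^{(d-1)/2}$ for $b\le Y$. Apply Proposition \ref{pr1}, average over $b\in[0,Y]$ and put $\rho'=\rho+b$. We obtain
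\begin{align*}
\mean_{z\in B(x,Y)}\EE_{t,z}[\chi(M')\psi(M/Y)]
&\le\frac C{Y^2}\int_{\rho'>0,\ |\rho'-|x||\le2Y}\EE_{\rho'}\Bigl[\psi(M/Y)\int_0^Y\chi(M'(\BB-b))\,db\Bigr]d\rho'\\
&\le\frac CY\,U_Y(t,x)\int\chi .
\end{align*}
This implies (\ref{Vmean}), because $\psi(M/y)\le\psi(M/Y)$ and
$$
\psi(|M|/y)\le4\psi(M/Y)\bigl(\psi(|M|/y)+(y/Y)^2\bigr).
$$
The density $\gamma_{R^2}$ is at most $C$ times a mixture of uniform densities on balls of radius $R$. Hence (\ref{Vmean}) with $t=R^2$, $Y=R$ gives (\ref{anti}) for $y\le R$. For $y>R$ it is trivial.

Now let $|z|\le Ky$ and $t'=t+y^2$. With $\PP_{t,z}$-probability at least $c_K$ the path stays in $B(0,(K+3)y)$ until $t'$ and $|W(t')|=\rho+Ky$ with $y\le\rho\le2y$. Apply Proposition \ref{pr1} at time $t'$ with $b=Ky$. Displacements of the path by $O(Ky)$ change $\psi(M/y)$ by at most a factor $C_K$. So, with $M^*$ as in (\ref{Mstar}) for the point $z$,
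$$
\EE_{t,z}\bigl[\psi(M/y);\ |W_l|>Ky\text{ for all }t_l\ge t+y^2\bigr]\ge c_K\EE\psi(M^*/y)\ge c_KU_y(t,z).
$$
Use this at the points $(t_k,W_k)$ in (\ref{origin}). On $\{\tau>k\}$ the value $\psi(M/y)$ depends only on the path after $t_k$. At most $y^2+1$ indices $k$ satisfy both $|W_k|\le Ky$ and $|W_l|>Ky$ for all $t_l\ge t_k+y^2$. This proves (\ref{origin}).
\end{proof}

Below, the scales $y,Y$ run over $1,2,4,\dots$. Let $Z_j$, $j\ge j_0$, be either the chain $W_j$ with any initial law at step $j_0$, or the chain $S_j$ with $j_0=0$. Put
$$
G_y:=y^{-2}\sum_{j\ge j_0}\EE\bigl[U_y(t_j,Z_j);\ \delta(t_j,Z_j)\le y,\ \tau>j\bigr].
$$
Let $G_y'$ be the part of this sum with $j<j_0+y^2$, and let
\begin{gather*}
H_y:=\EE[U_y(t_\tau,Z_\tau);\ \tau\le T],\\
J_y:=y^{-2}\sum_{j\ge j_0,\ t_j\ge R^2-3y^2}\EE\bigl[U_y(t_j,Z_j);\ |Z_j|\le3Ay,\ \tau>j\bigr].
\end{gather*}

\begin{lemma}\label{l3}
There are constants $A$ and $m_0$ with the following property, where $m\ge m_0$ is assumed if $Z=S$. If $0<\beta_y\le\beta_{2y}\le4\beta_y$ and $G_y'+H_y+J_y\le\beta_y$ for all $y$, then $G_y\le C\beta_y$ for all $y$.
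\end{lemma}

\begin{proof}
For $j\ge j_0+y^2$ put $i:=j-y^2$, $x:=Z_i$ and $\omega:=\max_{i\le l\le j}|Z_l-x|$. Suppose that $\delta(t_j,Z_j)\le y$, $\tau>j$ and $\omega\le Y$, where $Y\ge y$. Then $\varphi_l(x)<Y$ for $i\le l\le j$, and there is $k$ with
\begin{equation}\label{ahead}
y^2\le t_k-t_i\le3y^2,\qquad\varphi_k(x)\ge-2Y .
\end{equation}
Hence $\delta(t_i,x)\le2Y$, and $U_y(t_j,Z_j)\le CU_{2Y}(t_i,x)$ by Lemma \ref{l1}.

The variable $\omega$ is independent of the path up to step $i$, and $\PP(\omega>Y/2)\le C(y/Y)^6$ by Doob's inequality. So the events $\{Y/2<\omega\le Y\}$ contribute at most $C_0(y/Y)^4G_{2Y}$ to $G_y$. Fix a power of two $A$ so large that
$$
C_0\sum_{Y>Ay}(y/Y)^4(2Y/y)^2\le\tfrac12 .
$$

It remains to consider $\omega\le Ay$. Then (\ref{ahead}) holds with $Y=Ay$, and $U_y(t_j,Z_j)\le CU_y(t_i,x)$. The case $|x|\le3Ay$ contributes at most $CJ_y$.

Let $|x|>3Ay$, $\tau>i$, and let (\ref{ahead}) hold with $Y=Ay$. These conditions involve only the path up to step $i$. Moving $x$ radially by $3Ay$, inwards or outwards, we reach a point $x'$ with $\varphi_k(x')\ge y$. Given the past, with probability at least $c$ we have $Z_k\in B(x',y)$ and $\max_{i\le l\le k}|Z_l-x|\le Cy$. This follows from Kolmogorov's inequality and, for $Z=S$ and large $m_0$, from the central limit theorem. On this event $i<\tau\le i+3y^2$, and $U_y(t_i,x)\le CU_y(t_\tau,Z_\tau)$ by Lemma \ref{l1}. Each value of $\tau$ comes from at most $3y^2$ values of $i$, so this case contributes at most $CH_y$. Thus
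$$
G_y\le C\beta_y+C_0\sum_{Y>Ay}(y/Y)^4G_{2Y}.
$$
The number $q:=\sup_yG_y/\beta_y$ is finite, since $G_y\le T+1$. It satisfies $q\le C+q/2$, which proves the lemma.
\end{proof}

For both chains started from the origin at time $0$ we have
\begin{equation}\label{start}
G_y'+J_y\le Cy/R .
\end{equation}
Indeed, $G_y'\le1$, and $G_y'=0$ unless $R^2\le3y^2$. For $J_y$ it suffices to sum the bound $\PP(|Z_j|\le3Ay)\le C\min(1,y/\sqrt{t_j})^d$, which follows from the local limit theorem, and to use $d\ge3$.

Write $G_y(t_j,x)$ for the value of $G_y$ under $\PP_{t_j,x}$. On $\{\tau>k\}$ the weight $U_y(t_k,W_k)$ is the conditional expectation of $\psi(M/y)$ given the path up to $t_k$. Therefore
$$
G_y(t_j,x)=\EE_{t_j,x}[\cN_y\,\psi(M/y)],\qquad\cN_y:=y^{-2}\,\#\{k:\ j\le k<\tau,\ \delta(t_k,W_k)\le y\}.
$$

\begin{lemma}\label{l4}
For the Brownian motion we have
\begin{gather}
G_y(0,0)\le Cy/R,\label{G0}\\
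\mean_{B(x,Y)}G_y(t_j,\cdot)\le C\frac yY\,U_Y(t_j,x)\qquad(y\le Y),\label{Gmean}\\
\EE_{t_j,x}[\cN_y\,\psi(M)]\le Cy^{1/2}U_1(t_j,x).\label{Gpoint}
\end{gather}
\end{lemma}

\begin{proof}
We have $H_y=\EE[\psi(M/y);\,M\ge0]\le\EE\psi(|M|/y)$. So (\ref{G0}) follows from (\ref{anti}), (\ref{start}) and Lemma \ref{l3}.

On $\{\tau>k\}$ we have $|M|\le|\max_{l\ge k}\varphi_l(W_l)|$. Hence $G_y'\le C\,\EE\psi(|M|/y)$ by Lemma \ref{l1}(c). Together with (\ref{origin}) for $K=3A$ this gives
$$
G_y'+H_y+J_y\le CV_y(t_j,x)\le CU_y(t_j,x)
$$
for every starting point $(t_j,x)$. For the uniform initial law on $B(x,Y)$, estimate (\ref{Vmean}) and Lemma \ref{l1}(a) allow us to take $\beta_y=C\max(y/Y,(y/Y)^2)U_Y(t_j,x)$ in Lemma \ref{l3}. This proves (\ref{Gmean}).

For a fixed starting point Lemma \ref{l3} gives $G_y(t_j,x)\le CU_y(t_j,x)$. Bound $\cN_y^5$ by $5!$ times the sum over $k_1\le\dots\le k_5$, and apply this inequality five times with the Markov property, starting from the last index. We get
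$$
\EE_{t_j,x}[\cN_y^5\,\psi(M/y)]\le CU_y(t_j,x)\le Cy^2U_1(t_j,x).
$$
Since $\cN_y\le y^{1/2}+y^{-2}\cN_y^5$ and $\psi(M)\le\psi(M/y)$, we obtain (\ref{Gpoint}).
\end{proof}

\section{Proof of Theorem \ref{th1}: the correction term}

We first list the known facts that will be used.

\emph{Lattice points.} Uniformly in $a\in\RR^d$ and $\rho\ge0$,
\begin{equation}\label{lattice}
\bigl|\det\Lambda\cdot\#\{z\in\Lambda+a:\ |z|\le\rho\}-\operatorname{vol}B(0,\rho)\bigr|\le C(1+\rho)^{d-\lambda}.
\end{equation}
This holds with $\lambda=2d/(d+1)$ by Landau \cite{Lan}, and with $\lambda=2$ for $d\ge5$ by G\"otze \cite{Got} (see also \cite{GZ}). So we may take $\lambda=1+2\theta$, and the estimate to be proved is $C\eta^\lambda/R$.

\emph{Local expansion.} Let $\cK:=\EE(\xi_1\cdot\nabla)^3$ and $v:=\eta^d\det\Lambda$. By \cite[Theorem 22.1]{BR}, for $z\in\Lambda_j-\Lambda_{j-1}$
\begin{equation}\label{llt}
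\PP(S_j-S_{j-1}=z)=v\Bigl(\gamma_{\Delta_j}(z)-\frac{\eta\Delta_j}6\cK\gamma_{\Delta_j}(z)+O\bigl(\eta^2(1+|z|)^{-d-5}\bigr)\Bigr).
\end{equation}

\emph{The heat equation} (see \cite[Sections 2.3 and 7.1]{Ev}). Call $g$ caloric if $\partial_tg+\frac12\sum_i\partial_i^2g=0$. If $g$ is caloric in $[t,t+\sigma^2]\times B(x,\sigma)$, then in $[t,t+\sigma^2/4]\times B(x,\sigma/2)$ the derivative $|\partial_t^l\nabla^ig|$ is at most $C_{i,l}\sigma^{-i-2l}$ times the mean of $|g|$ over the larger cylinder. If $g\ge0$ is caloric in $[t,t+3\sigma^2]\times B(x,2\sigma)$, then $g\le Cg(t,x)$ in $[t+\sigma^2,t+2\sigma^2]\times B(x,\sigma)$ (Harnack's inequality).

Next, put
$$
\cL_j[g]:=v\sum_{z\in\Lambda_j}g(z)-\int g(z)\,dz,\qquad\|\Theta\|:=\sum_{k\in\mathbb Z^d}\ \sup_{k+[0,1]^d}\Theta .
$$
Suppose that $|g|\le\Theta$ everywhere, and that outside two spheres $g$ is smooth with $|\nabla g|\le\Theta$. Then
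\begin{equation}\label{quad1}
|\cL_j[g]|\le C\eta\|\Theta\| .
\end{equation}
To see this, tile $\RR^d$ by parallelepipeds centred at the points of $\Lambda_j$. The cells that meet the spheres have total volume $O(\eta)$ in each unit cube, and on the other cells we use the bound for the gradient. If $g\in C^2(\RR^d)$ and $|\nabla^2g|\le\Theta$, the linear terms cancel in each cell, so that
\begin{equation}\label{quad2}
|\cL_j[g]|\le C\eta^2\|\Theta\| .
\end{equation}

We now define the correction term. Let $\Omega_j:=\{\varphi_j<0\}$ and $u_j:=u(t_j,\cdot)$. Thus $u_T=1_{\Omega_T}$ and $u_{j-1}=1_{\Omega_{j-1}}\cdot(\gamma_{\Delta_j}*u_j)$. By Lemma \ref{l1},
\begin{equation}\label{urough}
|\nabla^iu_j|\le CU_1(t_j,\cdot)\quad\text{outside }\partial\Omega_j,\qquad i\le2 .
\end{equation}
Choose radial functions $0\le\zeta_j\le1$ with uniformly bounded first and second derivatives, equal to $1$ near $\partial\Omega_j$ and to $0$ at distance at least $2$ from it. For $t_{j-1}\le t<t_j$ put
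\begin{gather*}
\ell_j(t,x):=\eta^{-1}\cL_j\bigl[\gamma_{t_j-t}(\cdot-x)\,\zeta_ju_j\bigr],\qquad
F_j:=\frac{\Delta_j}6\cK(\gamma_{\Delta_j}*u_j)+\ell_j(t_{j-1},\cdot),\\
h_T:=0,\qquad h_{j-1}:=1_{\Omega_{j-1}}\cdot(F_j+\gamma_{\Delta_j}*h_j).
\end{gather*}
Then
\begin{equation}\label{hsum}
h_j(x)=\sum_{k=j}^{T-1}\EE_{t_j,x}[F_{k+1}(W_k);\ \tau>k].
\end{equation}
On the support of $\zeta_j$ we have $|\varphi_j|\le2$. So (\ref{quad1}) and (\ref{urough}) give
\begin{equation}\label{ell}
|\ell_j(t,x)|+|\nabla\ell_j(t,x)|\le Ce^{-c\varphi_j(x)^2}U_1(t_j,x)\quad\text{if }t=t_{j-1}\text{ or }\varphi_j(x)\le-3 .
\end{equation}
In particular,
\begin{equation}\label{Frough}
|F_j|+|\nabla F_j|\le CU_1(t_j,\cdot).
\end{equation}

The following notation refers to a point $(t_{j-1},x)$ with $x\in\Omega_{j-1}$. Let $Y$ be the least scale with $\delta(t_{j-1},x)\le Y$. Weights written without arguments are taken at this point. By Lemma \ref{l1},
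\begin{equation}\label{growth}
U_1(t_j,z)\le C(1+|z-x|/y)^2\,U_y\qquad\text{for all }y\ge1 .
\end{equation}
Put $Q_a:=[t_{j-1},t_{j-1}+a^2Y^2]\times B(x,aY)$. If $Y\ge64$, then $\varphi_k(x)<-Y/2$ whenever $0\le t_k-t_{j-1}\le Y^2/4$. Hence in $Q_{1/4}$ the function $u$ is continuous across the times $t_k$, and so it is caloric there. By Lemma \ref{l1} it is at most $CU_Y$ there. Therefore
\begin{equation}\label{usmooth}
|\partial_t^l\nabla^iu|\le C_{i,l}Y^{-i-2l}U_Y\quad\text{in }Q_{1/8},\qquad Y\ge64 .
\end{equation}

\begin{lemma}\label{l5}
We have $|h_j|\le CU_1(t_j,\cdot)$ everywhere and $|\nabla h_j|\le CU_1(t_j,\cdot)$ outside $\partial\Omega_j$. If $x\in\Omega_{j-1}$ and $Y\ge64$, then
\begin{equation}\label{hsmooth}
|\nabla^ih_j|\le CY^{-i-1/4}U_Y\quad\text{in }B(x,Y/16),\qquad i\le3 .
\end{equation}
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{Ffine}
|F_j(x)|\le CY^{-11/4}U_1,\qquad x\in\Omega_{j-1}.
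\end{equation}
For bounded $Y$ this follows from (\ref{Frough}) and (\ref{growth}). For large $Y$ the term $\ell_j$ is covered by (\ref{ell}), and we have to estimate $\nabla^3u(t,x)$ at $t=t_{j-1}$. Put $\sigma:=Y^{11/12}$. Harnack's inequality and the interior estimates give
$$
|\partial_t^l\nabla^3u(t+\sigma^2,x)|\le C_l\,\sigma^{-3-2l}u(t,x).
$$
Expand $\nabla^3u(\cdot,x)$ in time around $t+\sigma^2$, keeping the terms with $l<12$, and bound the remainder by (\ref{usmooth}). Since $U_Y\le Y^2U_1$, we obtain
$$
|\nabla^3u(t,x)|\le C\sigma^{-3}u(t,x)+C\sigma^{24}Y^{-27}U_Y\le CY^{-11/4}U_1 .
$$
This proves (\ref{Ffine}).

By (\ref{hsum}), (\ref{Ffine}) and (\ref{Gpoint}), for all $k$ and $z$
$$
|h_k(z)|\le C\sum_yy^{-3/4}\,\EE_{t_k,z}[\cN_y\psi(M)]\le C\sum_yy^{-1/4}U_1(t_k,z)\le CU_1(t_k,z).
$$
The bound for the gradient now follows from the recursion for $h$, from (\ref{Frough}) and from Lemma \ref{l1}. Average the first sum over $B(z,Y)$, using (\ref{Gmean}) for $y\le Y$ and (\ref{Gpoint}) for $y>Y$. We get
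\begin{equation}\label{hmean}
\mean_{B(z,Y)}|h_k|\le C\Bigl(\sum_{y\le Y}\frac{y^{1/4}}Y+\sum_{y>Y}y^{-1/4}\Bigr)U_Y(t_k,z)\le CY^{-1/4}U_Y(t_k,z).
\end{equation}

To prove (\ref{hsmooth}), define in $Q_{1/8}$
$$
g(t,\cdot):=\gamma_{t_k-t}*h_k+\ell_k(t,\cdot)+\frac{t_k-t_j}6\,\cK u(t,\cdot),\qquad t_{k-1}\le t<t_k,
$$
and $g:=0$ for $t\ge t_T$. This function is caloric in each strip. By the recursion for $h$, both its one-sided limits at a time $t_k$ equal $h_k+\frac{t_k-t_j}6\cK u_k$. Hence $g$ is caloric in $Q_{1/8}$, and $g(t_j,\cdot)=h_j$ there. By (\ref{hmean}), (\ref{ell}), (\ref{usmooth}) and Lemma \ref{l1}, the mean of $|g|$ over $Q_{1/8}$ is at most $CY^{-1/4}U_Y$. The interior estimates give (\ref{hsmooth}).
\end{proof}

The corrected function $w_j:=u_j+\eta h_j$ is harmonic for the chain $S$ up to terms of second order. Put
$$
e_j(x):=\EE\,w_j(x+S_j-S_{j-1})-w_{j-1}(x).
$$

\begin{lemma}\label{l6}
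If $x\in\Lambda_{j-1}\cap\Omega_{j-1}$, then $|e_j(x)|\le C\eta^2Y^{-13/4}U_Y$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_j$ and $\cD f:=\EE f(x+S_j-S_{j-1})-\gamma_\Delta*f(x)$. Then
$$
e_j(x)=\bigl(\cD u_j-\eta F_j(x)\bigr)+\eta\,\cD h_j .
$$
Let $\gamma:=\gamma_\Delta(\cdot-x)$. If $|f(z)|\le b(1+|z-x|)^4$, then (\ref{llt}) gives
\begin{equation}\label{step}
\cD f-\frac{\eta\Delta}6\cK(\gamma_\Delta*f)(x)=\cL_j[f\gamma]-\frac{\eta\Delta}6\cL_j[f\,\cK\gamma]+O(\eta^2b).
\end{equation}
A comparison of moments shows that the left side vanishes for polynomials of degree at most $3$.

Let $\pi$ be the Taylor polynomial of $u_j$ at $x$ of degree $3$ if $Y\ge64$, and let $\pi:=0$ otherwise. The function $f:=u_j-\pi$ and, outside $\partial\Omega_j$, its first two derivatives are bounded by $b(1+|z-x|)^4$ with $b=CY^{-4}U_Y$. For $Y\ge64$ and $|z-x|\le Y/16$ this follows from (\ref{usmooth}). In the remaining cases $u_j$ and $\pi$ satisfy this bound separately, by (\ref{urough}), (\ref{growth}) and (\ref{usmooth}).

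By (\ref{quad1}) the second term on the right of (\ref{step}) is $O(\eta^2b)$. In the first term write
$$
f=\zeta_ju_j+\bigl((1-\zeta_j)f-\zeta_j\pi\bigr).
$$
The first summand contributes exactly $\eta\ell_j(t_{j-1},x)$. The second one belongs to $C^2(\RR^d)$. It obeys the same bounds as $f$, because $\zeta_j=0$ in $B(x,Y/16)$ when $Y\ge64$. By (\ref{quad2}) it contributes $O(\eta^2b)$. Thus
$$
|\cD u_j-\eta F_j(x)|\le C\eta^2Y^{-4}U_Y .
$$

Next let $f$ be $h_j$ minus its Taylor polynomial of degree $2$ at $x$, or $h_j$ itself if $Y<64$. Then $\cD h_j=\cD f$. By Lemma \ref{l5} and (\ref{growth}), $f$ and, outside $\partial\Omega_j$, its gradient are bounded by $b(1+|z-x|)^4$ with $b=CY^{-13/4}U_Y$. Now (\ref{step}) and (\ref{quad1}) give $|\cD h_j|\le C\eta b$.
\end{proof}

The arithmetic estimate (\ref{lattice}) is used only in the next lemma.

\begin{lemma}\label{l7}
$\eta|h_0(0)|\le C\eta^\lambda/R$.
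\end{lemma}

\begin{proof}
Under $\PP_{0,0}$ the law of $W_{j-1}$ on $\{\tau>j-1\}$ is invariant under orthogonal maps. So in (\ref{hsum}) we may replace each $F_j$ by its spherical mean $\bar F_j$. The function $\cK(\gamma_{\Delta_j}*u_j)$ is odd and drops out. Hence
$$
\eta\bar F_j(x)=\cL_j[\bar\gamma\,\zeta_ju_j],
$$
where $\bar\gamma$ is the spherical mean of $\gamma_{\Delta_j}(\cdot-x)$. The integral of $e^{-c|z-x|^2}$ over a sphere is bounded uniformly in its radius. Therefore
$$
\bar\gamma(z)+|\nabla\bar\gamma(z)|\le C(1+|z|)^{1-d}e^{-c(|z|-|x|)^2}.
$$
By (\ref{lattice}), the value of $|\cL_j|$ at the indicator of an open or closed ball $B(0,\rho)$ is at most
$$
C\eta^d(1+\rho/\eta)^{d-\lambda}\le C\eta^\lambda(1+\rho)^{d-1}.
$$
The product $\bar\gamma\zeta_ju_j$ is a function $\Phi$ of the radius. It has at most two jumps and is supported on at most two intervals of bounded length, on which $|\varphi_j|\le2$. Partial summation, (\ref{urough}) and (\ref{growth}) give, for $x\in\Omega_{j-1}$,
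$$
\eta|\bar F_j(x)|\le C\eta^\lambda\int(1+\rho)^{d-1}|d\Phi(\rho)|\le C\eta^\lambda e^{-c\varphi_j(x)^2}U_1\le C\eta^\lambda e^{-cY^2}U_Y .
$$
Summing over $j$ and using (\ref{G0}) we get
$$
\eta|h_0(0)|\le C\eta^\lambda\sum_YY^2e^{-cY^2}G_Y(0,0)\le C\eta^\lambda/R .
$$
The lemma is proved.
\end{proof}

\section{End of the proof of Theorem \ref{th1}}

First let $m\ge m_0$, where $m_0$ is sufficiently large. Objects constructed from the functions $\varphi_j-s$ will carry the superscript $s$. The letters $\tau$, $H_y$, $G_y$ now refer to the chain $S$. Put
$$
\cE:=\sup_{s\in\RR}\ \sum_{j=1}^T\EE\bigl[|e_j^s(S_{j-1})|;\ \tau^s>j-1\bigr].
$$
By Lemma \ref{l6} this number is finite, and
\begin{equation}\label{EG}
\cE\le C\eta^2\sup_s\sum_YY^{-5/4}G_Y^s .
\end{equation}
Let $s\ge0$, so that $\tau\le\tau^s$. Summing the increments of $w_j^s(S_j)$ up to step $\min(\tau,T)$ and using Lemma \ref{l7}, we obtain
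\begin{equation}\label{tele}
\Bigl|\PP(\tau>T)+\EE[w^s_\tau(S_\tau);\ \tau\le T]-u^s(0,0)\Bigr|\le\cE+C\eta^\lambda/R .
\end{equation}
For $s=0$ the expectation vanishes. So it suffices to prove that $\cE\le C\eta^2/R$.

By (\ref{anti}) we have $u^s(0,0)-u(0,0)\le Cs/R$. Compare (\ref{tele}) with its case $s=0$, and use the bound $|h_j^s|\le CU_1^s(t_j,\cdot)$ from Lemma \ref{l5}. We get
$$
\EE[u^s(t_\tau,S_\tau);\ \tau\le T]\le C\frac{1+s}R+2\cE+C\eta\,\EE[U_1^s(t_\tau,S_\tau);\ \tau\le T].
$$
Integrate this against the probability density $q_y(s):=2y^{-1}(1+s/y)^{-3}$, $s>0$, whose mean is $y$. We have
\begin{gather*}
\int1\{M<s\}\,q_y(s)\,ds=\psi(M/y),\\
\int\psi(M-s)\,q_y(s)\,ds\le\psi\Bigl(\frac M2\Bigr)+\psi\Bigl(\frac M{2y}\Bigr)\le8\psi(M/y).
\end{gather*}
Therefore $H_y\le Cy/R+2\cE+C\eta H_y$. For large $m_0$ this gives $H_y\le C(y/R+\cE)$. By (\ref{start}) and Lemma \ref{l3}, $G_y\le C(y/R+\cE)$.

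A common shift of the functions $\varphi_j$ does not change $\cE$. Hence the same bound holds for $G_y^s$ with any real $s$, and (\ref{EG}) yields
$$
\cE\le C\eta^2(1/R+\cE).
$$
For large $m_0$ it follows that $\cE\le C\eta^2/R$. This proves the theorem for $m\ge m_0$.

Now let $m<m_0$. We need the bound $Cn_1^{-1/2}$ and may assume that $n_1\ge2m_0$. Use the grid $l_j=t_j=j$, extended beyond $n_r$ if necessary. For $k$ divisible by $m_0$ put
$$
\varphi_k^-:=\max_{k\le j<k+m_0}\varphi_j,\qquad\varphi_k^+:=\max_{k-m_0<j\le k}\varphi_j,
$$
and let $\varphi_k^\pm:=-\infty$ for other $k$. These functions have the same form as the $\varphi_j$. Let $M^\pm$ be the corresponding maxima along a path, and let $\PP_S$, $\PP_W$ be the laws of the two chains.

Since the $\xi_i$ are bounded, $|M^\pm-M|\le C$ along the path of $S$. The case already proved applies to the events $\{M^\pm<s\}$. Together with (\ref{anti}) it gives, for both signs,
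\begin{equation}\label{coarse}
\PP_S(M<0)=\PP_W(M^\pm<0)+O(n_1^{-1/2}).
\end{equation}
Fix a scale $y\ge\sqrt{m_0}$. If $M<0\le M^-$ for the Brownian path, then $\varphi_j(W_k)\ge0$ for some $k\le j<k+m_0$. Thus $\delta(k,W_k)\le y$ and $\tau=\infty$. By (\ref{G0}),
$$
\PP_W(M<0\le M^-)\le y^2G_y(0,0)\le Cn_1^{-1/2}.
$$
The same argument, with the distance $\delta$ constructed from $\varphi^+$, gives $\PP_W(M^+<0\le M)\le Cn_1^{-1/2}$. Hence
$$
\PP_W(M^+<0)-Cn_1^{-1/2}\le\PP_W(M<0)\le\PP_W(M^-<0)+Cn_1^{-1/2}.
$$
In view of (\ref{coarse}), Theorem \ref{th1} is proved.

\begin{remark}
We used only that the $\xi_i$ are independent identically distributed bounded lattice vectors in $\RR^d$, $d\ge3$, with mean zero and unit covariance matrix. Any estimate (\ref{lattice}) with $1\le\lambda\le2$ gives the theorem with $\theta=(\lambda-1)/2$.
\end{remark}

\section{Proof of Theorem \ref{th2} and Corollary \ref{cor1}}

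A negative critical level removes the corresponding condition from the test. Either $m=n_1$, or $m=n_{k+1}-n_k\le n_k$ for some $k$. So it suffices to prove that
\begin{equation}\label{two}
\inf_n\,n\,\varepsilon(n)>0,\qquad\inf_{1\le m\le n}\sqrt{mn}\,\varepsilon(n,n+m)>0 .
\end{equation}
Each single term is positive, since one of the two laws is discrete and the other is continuous.

Let $Z,Z'$ be independent standard normal vectors in $\RR^d$. We use the Edgeworth expansion for smooth functions (see \cite{GH}). If all derivatives of $\Phi$ have polynomial growth, then
\begin{equation}\label{edge}
\EE\Phi(\Sigma_n/\sqrt n)=\EE\bigl[\Phi(Z)\bigl(1+n^{-1/2}\Pi_1(Z)+n^{-1}\Pi_2(Z)\bigr)\bigr]+O(n^{-3/2}),
\end{equation}
uniformly over functions with common bounds on the derivatives. The polynomial $\Pi_1$ is odd, and
\begin{equation}\label{fourier}
\EE\bigl[\Pi_2(Z)e^{it\cdot Z}\bigr]=e^{-|t|^2/2}\Bigl(\frac{\kappa_4(t)}{24}-\frac{\kappa_3(t)^2}{72}\Bigr),
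\end{equation}
where $\kappa_l(t)$ is the $l$-th cumulant of $t\cdot\xi_1$. As $N\ge3$, some $p_j$ is less than $\frac12$, and so $\kappa_3\not\equiv0$. The two forms in (\ref{fourier}) have different degrees. Hence the spherical means of (\ref{fourier}) do not vanish identically, and neither do those of $\Pi_2$.

Consequently there is $F\in C_c^\infty(\RR)$ with $\EE[\Pi_2(Z)F(|Z|^2)]\ne0$. Since
$$
|\EE F(X(n))-\EE F(|Z|^2)|\le\varepsilon(n)\int|F'|,
$$
the first inequality in (\ref{two}) follows from (\ref{edge}).

Suppose that $\sqrt{mn}\,\varepsilon(n,n+m)\to0$ along a sequence of pairs. Then $n\to\infty$. Passing to a subsequence, we may assume that $\sqrt{m/n}\to\varrho\in[0,1]$ and that $m$ is either constant or tends to infinity. For $F\in C_c^\infty(\RR^2)$ put
$$
f(q_1,q_2):=F\Bigl(\frac{q_1}n,\frac{q_2-q_1}{\sqrt{mn}}\Bigr),\qquad
\Phi(a,b):=F\bigl(|a|^2,\ 2a\cdot b+\sqrt{m/n}\,|b|^2\bigr).
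$$
Then $\iint|\partial_1\partial_2f|\le C_F\sqrt{n/m}$. The expectation of $f$ is the integral of $\partial_1\partial_2f$ against the joint tail function. Applying this to $(|\Sigma_n|^2,|\Sigma_{n+m}|^2)$ and to its Brownian analogue, we find that
\begin{equation}\label{contr}
m\,\Bigl|\EE\Phi\Bigl(\frac{\Sigma_n}{\sqrt n},\frac{\Sigma_{n+m}-\Sigma_n}{\sqrt m}\Bigr)-\EE\Phi(Z,Z')\Bigr|\le C_F\sqrt{mn}\,\varepsilon(n,n+m)\to0 .
\end{equation}

If $m$ is constant, then (\ref{contr}) shows that $(|Z|^2,Z\cdot\Sigma_m/\sqrt m)$ and $(|Z|^2,Z\cdot Z')$ have the same law, with $Z$ independent of $\Sigma_m$. This is impossible, because $|Z\cdot\Sigma_m|/|Z|$ is bounded.

If $m\to\infty$, apply (\ref{edge}) in both variables. The terms of orders $n^{-1/2}$ and $m^{-1/2}$ vanish, since $\Phi(-a,-b)=\Phi(a,b)$. So (\ref{contr}) gives
$$
\EE\Bigl[\bigl(\varrho^2\Pi_2(Z)+\varrho\,\Pi_1(Z)\Pi_1(Z')+\Pi_2(Z')\bigr)\,F\bigl(|Z|^2,\ 2Z\cdot Z'+\varrho|Z'|^2\bigr)\Bigr]=0
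$$
for all $F\in C_c^\infty(\RR^2)$, and hence for all bounded Borel $F$. If $\varrho>0$, take $F$ depending only on the first argument. Since $\EE\Pi_1(Z')=\EE\Pi_2(Z')=0$, the spherical means of $\Pi_2$ must vanish. If $\varrho=0$, take $F(q,w)=F_1(q)e^{iw/2}$. Then the spherical means of (\ref{fourier}) must vanish. Both conclusions are false, and Theorem \ref{th2} is proved.

Corollary \ref{cor1} follows from Theorems \ref{th1} and \ref{th2}. For equally spaced sample sizes from $n$ to $2n$ we have $m=n/(r-1)$, so that $(mn_1)^{-1/2}=\sqrt{r-1}/n$.

\end{document}
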